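# Exact Constants for the Subgradient Algorithm in the Stochastic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith proved that the anytime subgradient algorithm on the simplex has pseudo-regret $O(1/\Delta)$ in every dimension, and noticed that simulations lie far below their bound. We identify the leading term. For step parameter $\eta$ and i.i.d noise of norm at most $R$, the pseudo-regret after the first turn is at most $(1+o(1))(R^2+\frac1{3\eta^2})/\Delta$ as $\Delta\to0$, uniformly in the dimension. Both coefficients are sharp, and no algorithm can lower the first. For costs in $[0,1]^d$ with $d\to\infty$ and $\Delta\to0$, we show the minimax pseudo-regret is $(1+o(1))\log(d)/(2\Delta)$ and the same algorithm attains it. We also give a dimension-free bound that needs only finite variance.

## 1 Introduction and Related Work

Each morning a courier divides the day's parcels among $d$ roads, and each evening learns the delay on every road. If the delays are chosen by an opponent, the methods of Zinkevich [2003] keep the courier within $O(\sqrt N)$ of the best road over $N$ days. If the delays are i.i.d, the total price of finding the best road is finite. This paper determines that price.

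Formally, on turn $n$ we choose $x_n$ in the simplex and then pay $a_n\cdot x_n$. An algorithm is called universal if it performs well against both antagonistic and i.i.d cost vectors. See Bubeck and Slivkins [2012] for bandit feedback and Gaillard et al. [2014] for full information. In the i.i.d case the difficulty is governed by the smallest positive gap $\Delta$ between a coordinate's mean cost and the best mean cost.

For costs in $[0,1]^d$, Mourtada and Gaïffas [2019] bound the pseudo-regret of Hedge by $(4\log d+25)/\Delta$. They also prove the lower bound $\log(d)/(256\Delta)$ for all algorithms. For costs of Euclidean norm at most $L$ and noise of norm at most $R$, the main theorem of Anderson and Leith [2019] bounds the pseudo-regret of the subgradient algorithm by

$$\max_j\Delta_j+\frac1\Delta\Big(\frac{C_1}{\eta^2}+C_2R^2e^{-1/(2\eta^2R^2)}\Big),\qquad C_1=18,\quad C_2=72.\tag{1}$$

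A revision of their paper gives $2L+(18L^2+72R^2)/\Delta$ for $\eta=1/(2L)$, and Anderson and Leith [2020] extend the order bound to polytopes. These results all leave the leading constant undetermined. From simulations, Anderson and Leith suggest that (1) might hold with $C_1=C_2=1$.

In Section 3 our main result (Theorem 2) gives the leading term $(R^2+\frac1{3\eta^2})/\Delta$. It comes from a two-sided formula for each individual cost distribution (Theorem 3), whose error is dimension-free for noise bounded in any $\ell_p$ norm with $2\le p<\infty$. In Section 4 we show that the minimax constant is exactly $1$, that no universal algorithm attains it, and that the subgradient algorithm comes arbitrarily close. Section 5 finds the minimax constant for the cube. Section 6 gives an explicit bound that improves (1) for all parameter values and allows unbounded costs. Section 7 shows our coefficients are sharp. It also shows that $C_1=C_2=1$ is valid to leading order but fails as an exact inequality.

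Several of our tools are borrowed. The split of the unprojected action into drift and noise is from Anderson and Leith. Gaussian limits for small gaps appear in Heyde [1975] for random walks and in Kuang and Wager [2024] for bandits. We use Lindeberg's method with a soft maximum, as in Chatterjee [2005] and Chernozhukov et al. [2013], and discard coordinates of low variance, as in Lopes et al. [2020]. The new steps are a sharp inequality for the Gaussian limit (Lemmas 1 and 2) and a dimension-free smoothing of the algorithm's potential (Lemma 5).

## 2 Terminology and Notation

Let $\mathcal S$ be the probability simplex in $\mathbb R^d$ and $e_1,\dots,e_d$ its vertices. Coordinates are written $x(j)$, the Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. The Euclidean projection onto $\mathcal S$ satisfies

$$P_{\mathcal S}(\eta y)(j)=\eta\,(y(j)-\theta)_+\tag{2}$$

for the number $\theta$ that makes the coordinates sum to one [Wang and Carreira-Perpiñán 2013].

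The cost vectors $a_1,a_2,\dots$ are i.i.d with mean $a$ and covariance $\Sigma$. Write $\sigma_j^2=\Sigma_{jj}$ and $\sigma^2=\sum_j\sigma_j^2$, and let $G\sim N(0,\Sigma)$. The normalised noise is $\varepsilon_n=n^{-1/2}\sum_{i\le n}(a-a_i)$.

Label the coordinates so that $a(1)$ is smallest. The gaps $\Delta_j=a(j)-a(1)$ form a vector $v$, and $\bar\Delta$ is their average. We assume $B=\{j:\Delta_j>0\}$ is nonempty and set $\Delta=\min_{j\in B}\Delta_j$. There may be several optimal coordinates. The pseudo-regret is

$$\mathcal R=\sum_{n=1}^\infty\mathbb E[a\cdot(x_n-e_1)]=\sum_{n=1}^\infty\mathbb E[v\cdot x_n].$$

The terms are nonnegative, so upper bounds on $\mathcal R$ hold at every horizon. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Pseudo-Regret

We study the same algorithm as Anderson and Leith.

> **Algorithm 1: Anytime Subgradient Algorithm**
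>
> Given $\eta>0$, play $x_1=(1/d,\dots,1/d)$. After seeing $a_1,\dots,a_n$, play
> $$x_{n+1}=P_{\mathcal S}\Big(-\frac{\eta}{\sqrt n}\sum_{i=1}^na_i\Big).$$

**Theorem 1** (Anderson and Leith [2019], revised version). *Against any cost vectors of norm at most $L$, the regret of Algorithm 1 after $N$ turns is at most $\sqrt2L+(\frac1{2\eta}+2\eta L^2)\sqrt N$.*

Our main result concerns the i.i.d case.

**Theorem 2.** *If all $\|a_i-a\|\le R$, then in every dimension Algorithm 1 satisfies*

$$\mathcal R\le\bar\Delta+\frac1\Delta\Big(R^2+\frac1{3\eta^2}\Big)\bigg(1+C\Big(\frac{\Delta}{R+1/\eta}\Big)^{1/8}\bigg).$$

The term $\bar\Delta$ is the cost of the first turn. For later turns, (2) gives $x_{n+1}=P_{\mathcal S}(\eta(\varepsilon_n-\sqrt n\,v))$. The plan is to replace all the $\varepsilon_n$ by the single vector $G$, and the sum over turns by an integral. This leads to

$$\Gamma=\int_0^\infty\mathbb E\big[v\cdot P_{\mathcal S}\big(\eta(G-\sqrt t\,v)\big)\big]\,dt.$$

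**Theorem 3.** *Suppose all $\|a_i-a\|_p\le R$, where $2\le p<\infty$. Put $\rho=\sqrt p\,R+1/\eta$ and $\kappa=\sqrt p\,\Delta/\rho$. Then Algorithm 1 has $\mathcal R\le\bar\Delta+C\rho^2/\Delta$, and*

$$|\mathcal R-\bar\Delta-\Gamma|\le C\kappa^{1/8}\rho^2/\Delta.$$

We first bound $\Gamma$ and then prove Theorem 3. Both steps use the standard potential

$$\Phi(y)=\max_{x\in\mathcal S}\Big\{y\cdot x-\frac{\|x\|^2}{2\eta}\Big\}.$$

It is convex with gradient $P_{\mathcal S}(\eta y)$, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Let $\Phi_0$ be the same maximum over the optimal face $\{x\in\mathcal S:v\cdot x=0\}$. For $s\ge0$ define

$$H(s,g)=\Phi(g-sv)-\Phi_0(g).$$

This function is nonnegative, and it is convex and nonincreasing in $s$, with

$$-\partial_sH(s,g)=v\cdot P_{\mathcal S}(\eta(g-sv)).\tag{3}$$

Let $x$ attain $\Phi(g-sv)$ and put $m=\sum_{j\in B}x(j)$. Moving this mass to coordinate $1$ gives a competitor for $\Phi_0(g)$. Since $x(1)\le1-m$, the move raises $x(1)^2$ by at most $2m-m^2$. Therefore

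$$H(s,g)\le\sum_{j\in B}\Big(g(j)x(j)-\frac{x(j)^2}{2\eta}\Big)-s\,v\cdot x-mg(1)+\int_0^m\frac{1-u}\eta\,du.\tag{4}$$

The first lemma turns the right side into a one-dimensional integral.

**Lemma 1.** *For $0<u\le1$ let $\theta_g(u)$ be the least $\theta\ge0$ with $\eta\sum_{j\in B}(g(j)-\theta)_+\le u$. Put $U_g(u)=\theta_g(u)+(1-u)/\eta$. Then*

$$H(s,g)\le\int_0^1\big(U_g(u)-g(1)-s\Delta\big)_+du,\qquad\int_0^1U_g(u)^2du\le\sum_{j\in B}g(j)_+^2+\frac1{3\eta^2}.$$

*Proof.* See Appendix A. ∎

Since $\theta_g\le\max_jg(j)_+$, we have in particular

$$H(s,g)\le(M(g)-s\Delta)_+,\qquad M(g)=\max_jg(j)_+-g(1)+1/\eta.\tag{5}$$

Thus $H(s,g)$ vanishes for large $s$. Substitute $t=s^2$ in the definition of $\Gamma$ and integrate by parts using (3) to get

$$\Gamma=2\int_0^\infty\mathbb EH(s,G)\,ds.\tag{6}$$

A direct estimate of (6) leaves a cross term between the noise and the regulariser. Pairing $G$ with $-G$ removes it.

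**Lemma 2.** $\displaystyle\Gamma\le\frac1\Delta\Big(\sigma^2+\frac1{3\eta^2}\Big)$.

*Proof.* We claim that for $U,V\ge z\ge0$ and real $b$,

$$(U+b)_+^2+(V-b)_+^2\le2(b^2+U^2+V^2-z^2).\tag{7}$$

By symmetry assume $b\ge0$. If $b\ge V$, the left side is $(U+b)^2\le2U^2+2b^2$, which suffices. If $b<V$, the left side is $U^2+V^2+2b^2+2b(U-V)$, and

$$2b(U-V)\le|U^2-V^2|\le U^2+V^2-2z^2.$$

This proves (7). Now integrate the first inequality of Lemma 1 over $s$. Since $G$ and $-G$ have the same law,

$$\Gamma\le\frac1{2\Delta}\mathbb E\int_0^1\Big[\big(U_G(u)-G(1)\big)_+^2+\big(U_{-G}(u)+G(1)\big)_+^2\Big]du.$$

Apply (7) with $z=(1-u)/\eta$, followed by the second inequality of Lemma 1 for both $G$ and $-G$. We obtain

$$\Gamma\le\frac1\Delta\mathbb E\Big[G(1)^2+\sum_{j\in B}G(j)^2+\frac2{3\eta^2}-\frac1{3\eta^2}\Big].\qquad∎$$

The actions become discontinuous functions of the noise as $\eta\to\infty$, while the potential stays Lipschitz. So we approximate the potential and recover its derivative by convexity, a standard device in statistical mechanics. For $\lambda>0$ put

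$$K(\lambda)=\sum_{n=1}^\infty\frac1{\sqrt n}\,\mathbb EH(\lambda\sqrt n,\varepsilon_n).$$

**Lemma 3.** *If $K(1/2)<\infty$, then for $0<t\le1/2$ we have*

$$\frac{K(1)-K(1+t)}t\le\mathcal R-\bar\Delta\le\frac{K(1-t)-K(1)}t.$$

*In particular $\mathcal R\le\bar\Delta+2K(1/2)$.*

*Proof.* By (3), the convex function $\lambda\mapsto n^{-1/2}H(\lambda\sqrt n,\varepsilon_n)$ has derivative $-v\cdot x_{n+1}$ at $\lambda=1$. This derivative lies between the left and right difference quotients. Take expectations and sum over $n$. The last claim uses $K(1)\ge0$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 3, for all $n\ge1$ and $s\ge0$,*

$$\mathbb E\|\varepsilon_n\|_\infty^7+\mathbb E\|G\|_\infty^7\le C(\sqrt p\,R)^7,\qquad|\mathbb EH(s,\varepsilon_n)-\mathbb EH(s,G)|\le C\sqrt p\,R\,(p/n)^{1/7}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Let $\lambda\in[1/2,3/2]$ and write $y_n=n\Delta^2/\rho^2$. We have $M(g)\le2\|g\|_\infty+1/\eta$, and $(M-b)_+\le\min\{M,M^7/b^6\}$ for $b>0$. Hence (5) and Lemma 4 give

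$$\mathbb EH(\lambda\sqrt n,\varepsilon_n)+\mathbb EH(\lambda\sqrt n,G)\le C\rho\min\{1,y_n^{-3}\}.\tag{8}$$

Every nonincreasing $\psi\ge0$ satisfies

$$\sum_{n\ge1} n^{-1/2}\psi(y_n)\le\frac\rho\Delta\int_0^\infty y^{-1/2}\psi(y)\,dy.$$

Thus $K(1/2)\le C\rho^2/\Delta$, and Lemma 3 gives the first claim. By (5) and (6) we also have $\Gamma\le\mathbb EM(G)^2/\Delta\le C\rho^2/\Delta$. This proves the second claim when $\kappa\ge1$.

Now suppose $\kappa<1$, and note $p/n=\kappa^2/y_n$. By Lemma 4 and (8), replacing every $\varepsilon_n$ by $G$ changes $K(\lambda)$ by at most

$$\frac{C\rho^2}\Delta\int_0^\infty y^{-1/2}\min\{\kappa^{2/7}y^{-1/7},y^{-3}\}\,dy\le\frac{C\rho^2}\Delta\kappa^{1/4}.$$

For the last step split the integral at $y=\kappa^{-1/10}$.

The function $f(t)=t^{-1/2}\mathbb EH(\lambda\sqrt t,G)$ is nonincreasing, and by (6) its integral is $\Gamma/\lambda$. So $\sum_{n\ge1}f(n)$ differs from $\Gamma/\lambda$ by at most $\int_0^1f\le C\rho\le C\kappa\rho^2/\Delta$. Altogether

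$$|K(\lambda)-\Gamma/\lambda|\le E,\qquad E=C\kappa^{1/4}\rho^2/\Delta.$$

Lemma 3 now yields

$$\frac\Gamma{1+t}-\frac{2E}t\le\mathcal R-\bar\Delta\le\frac\Gamma{1-t}+\frac{2E}t.$$

Take $t=\kappa^{1/8}/2$. ∎

*Proof of Theorem 2.* Combine Lemma 2 with Theorem 3 for $p=2$. Here $\sigma\le R$, $\rho^2\le5(R^2+\frac1{3\eta^2})$ and $\kappa\le\sqrt2\Delta/(R+1/\eta)$. ∎

If all $\|a_i\|\le L$, then $\sigma\le L$, every gap is at most $\sqrt2L$, and Theorem 3 applies with $R=2L$. The same proof gives the following.

**Corollary 1.** *If all $\|a_i\|\le L$, then Algorithm 1 has*

$$\mathcal R\le\frac1\Delta\Big(L^2+\frac1{3\eta^2}\Big)\big(1+C(\Delta/L)^{1/8}\big).$$

## 4 Choosing the Parameter

Define the *stochastic constant* of an algorithm as $\limsup_{\Delta\to0}\sup\Delta\mathcal R/L^2$. The supremum is over i.i.d costs with norm at most $L$ and gap $\Delta$.

Given $\beta\in(0,1]$, choose $\eta=1/(L\sqrt{3\beta})$. By Corollary 1 the stochastic constant of Algorithm 1 is at most $1+\beta$. By Theorem 1 its antagonistic regret is $O(L\sqrt{N/\beta})$. The next theorem says every algorithm has constant at least $1$, and every algorithm with $O(\sqrt N)$ antagonistic regret has constant strictly above $1$. So the stochastic constant of any universal algorithm is matched by Algorithm 1 for some finite $\eta$.

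**Theorem 4.** *Let $d\ge2$ and $0<\Delta<L$. For every algorithm there are i.i.d costs with norm $L$, gap $\Delta$ and noise of norm at most $L+\Delta$, for which*

$$\mathcal R\ge\frac{L^2}\Delta-\frac\Delta2.$$

*Suppose also that the algorithm has expected regret at most $\gamma L\sqrt N$ for every $N$ and every sequence of norm at most $L$. Then $L^2$ can be replaced by $(1+e^{-32\gamma^2}/C)L^2$, provided $\Delta/L$ is below a threshold depending only on $\gamma$.*

*Proof.* Put $c=\sqrt{2L^2-\Delta^2}>L$ and $\mu=\Delta/c$. For signs $Z_i=\pm1$ consider

$$a_i=\tfrac12(-cZ_i-\Delta,\ cZ_i-\Delta,\ 0,\dots,0).$$

These vectors have norm $L$. Under $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ let the signs be i.i.d with means $\mu$, $-\mu$ and $0$. The mean cost is $-\Delta e_1$ under $\mathbb P_+$ and $-\Delta e_2$ under $\mathbb P_-$.

By linearity we may average out the algorithm's internal randomness. We may also move any weight on coordinates $3,\dots,d$ equally onto the first two, since this lowers the cost for either sign.

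Let $S_n=Z_1+\dots+Z_n$. Define $w_n$ to be $x_{n+1}(2)$ if $S_n>0$, $x_{n+1}(1)$ if $S_n<0$, and $1/2$ if $S_n=0$. The likelihood ratios of $\mathbb P_\pm$ against $\mathbb P_0$ are $\Lambda_n^\pm=(1-\mu^2)^{n/2}e^{\pm\nu S_n}$, where $\nu=\operatorname{artanh}\mu\ge\mu$. Averaged over $\mathbb P_\pm$, the pseudo-regret on turn $n+1$ is

$$\frac\Delta2\,\mathbb E_0\big[\min\{\Lambda_n^+,\Lambda_n^-\}+w_n|\Lambda_n^+-\Lambda_n^-|\big].$$

The first part equals $\Delta[\mathbb P_+(S_n<0)+\frac12\mathbb P_+(S_n=0)]$. Under $\mathbb P_+$ the expected number of visits of the walk to $-k\le0$ is $\mu^{-1}(\frac{1-\mu}{1+\mu})^k$. So the first parts sum over $n\ge0$ to $\Delta/(2\mu^2)$, and the average pseudo-regret is exactly

$$\frac{L^2}\Delta-\frac\Delta2+\Delta\sum_{n\ge0}(1-\mu^2)^{n/2}\,\mathbb E_0[w_n\sinh(\nu|S_n|)].\tag{9}$$

This proves the first claim.

For the second, let $N=\lfloor\mu^{-2}\rfloor$, which we may assume is large in terms of $\gamma$. Put $b=4\gamma/\sqrt N$. Let $\mathbb Q$ be the law of $N$ signs under which $Z_{n+1}$ has conditional mean $-b\operatorname{sign}(S_n)$. Ignore the common cost $-\Delta/2$ of the first two coordinates. Then the algorithm's expected cost on turn $n+1$ is $\frac{cb}2\mathbb E_{\mathbb Q}(1-2w_n)$, while the better of $e_1,e_2$ has total cost at most zero. Writing $\bar w=\frac1N\sum_{n<N}w_n$, the regret bound forces $\mathbb E_{\mathbb Q}\bar w\ge1/4$.

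We have $\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le(1+b^2)^N\le e^{16\gamma^2}$. By Cauchy–Schwarz,

$$\mathbb E_0\bar w\ge\mathbb E_0\bar w^2\ge\omega,\qquad\omega=e^{-16\gamma^2}/16.$$

Since $\mathbb P_0(S_n=k)\le(n+1)^{-1/2}$, the expected number of $n<N$ with $|S_n|\le\omega\sqrt N/12$ is at most $\omega N/3+2\sqrt N\le\omega N/2$. Hence

$$\sum_{n<N}\mathbb E_0[w_n|S_n|]\ge\omega^2N^{3/2}/24.$$

For $n<N$ we have $(1-\mu^2)^{n/2}\ge1/2$. So the last term of (9) is at least $\Delta\mu\,\omega^2N^{3/2}/48\ge\omega^2L^2/(96\Delta)$. ∎

## 5 Beyond the Ball

On the cube the Euclidean bound (1) can grow linearly with $d$. Taking $p=\log d$ in Theorem 3 gives the correct order and the correct constant.

**Theorem 5.** *Fix $\eta>0$, and let $d\to\infty$ and $\Delta\to0$ at any relative speed. Uniformly over i.i.d costs in $[0,1]^d$ with gap $\Delta$, Algorithm 1 has*

$$\mathcal R\le(1+o(1))\frac{\log d}{2\Delta}.$$

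*Every algorithm has $\mathcal R\ge(1-o(1))\frac{\log d}{2\Delta}$ for some such costs.*

*Proof.* For $p=\log d$ we have $\|a_i-a\|_p\le e$. Theorem 3 applies with $R=e$ and $\kappa\le\Delta$, so $\mathcal R=\Gamma+o(\log(d)/\Delta)$. Each $\sigma_j^2\le1/4$, and a union bound gives

$$\mathbb E\max_jG(j)_+^2\le\int_0^\infty\min\{1,de^{-2t}\}\,dt=\frac{1+\log d}2.$$

The upper bound follows from

$$\Delta\Gamma\le\mathbb EM(G)^2\le\Big(\sqrt{\tfrac{1+\log d}2}+\tfrac12+\tfrac1\eta\Big)^2.$$

For the lower bound we adapt the strong converse argument of Arimoto [1973]. Under $\mathbb P_0$ let all cost coordinates be independent fair bits. Under $\mathbb P_j$ lower the mean of coordinate $j$ to $1/2-\Delta$. Let $\Lambda_j$ be the likelihood ratio of the first $n$ cost vectors. For $0<t<1/2$, Taylor's theorem gives

$$\mathbb E_0\Lambda_j^{1+t}=\Big(\frac{(1+2\Delta)^{1+t}+(1-2\Delta)^{1+t}}2\Big)^n\le\exp\Big(\frac{2nt(1+t)\Delta^2}{1-2\Delta}\Big).$$

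Apply Hölder's inequality jointly over $j$ and the sample. Since $\sum_jx_{n+1}(j)^{(1+t)/t}\le1$, we get

$$\frac1d\sum_j\mathbb E_jx_{n+1}(j)=\frac1d\sum_j\mathbb E_0[\Lambda_jx_{n+1}(j)]\le\exp\Big(\frac{2nt\Delta^2}{1-2\Delta}-\frac{t\log d}{1+t}\Big).$$

For $0\le n\le T=(1-2t)(1-2\Delta)\log(d)/(2\Delta^2)$ the right side is at most $d^{-t^2}$. So some $\mathbb P_j$ has $\mathcal R\ge\Delta T(1-d^{-t^2})$. Take $t=(\log d)^{-1/3}$. ∎

This theorem concerns i.i.d costs only. Against antagonistic costs in the cube, Hedge still has better dependence on $d$ than Theorem 1 provides.

## 6 Heavy Tails

Lemma 3 also gives a bound with no remainder and no boundedness assumption. Each suboptimal coordinate is charged according to its own variance and gap.

**Theorem 6.** *Suppose only that $\sigma<\infty$, and put $W=\sigma_1^2/\Delta+\sum_{j\in B}\sigma_j^2/\Delta_j$. Then Algorithm 1 has*

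$$\mathcal R\le\bar\Delta+4\Big(\sqrt W+\frac1{\sqrt{3\eta^2\Delta}}\Big)^2\le\bar\Delta+\frac8\Delta\Big(\sigma^2+\frac1{3\eta^2}\Big).$$

*Proof.* Let $S_n$ be a real random walk whose i.i.d steps have mean $-\mu<0$ and variance $\tau^2$. The identity of Spitzer [1956] and the inequality of Kingman [1962] say

$$\sum_{n\ge1}\frac{\mathbb E(S_n)_+}n=\mathbb E\sup_{n\ge0}S_n\le\frac{\tau^2}{2\mu}.\tag{10}$$

Choose $\alpha,\beta>0$ with $\alpha+2\beta=1$. In (4), split $s\,v\cdot x$ in the proportions $\beta,\beta,\alpha$ and use $v\cdot x\ge m\Delta$ on the last two parts. This gives

$$H(s,g)\le\sum_{j\in B}(g(j)-\beta s\Delta_j)_++(-g(1)-\beta s\Delta)_++\int_0^1\Big(\frac{1-u}\eta-\alpha s\Delta\Big)_+du.$$

Insert this in the definition of $K$. Apply (10) to each random term, and bound the sum of the deterministic terms by the corresponding integral. We get

$$K(\lambda)\le\frac1\lambda\Big(\frac W{2\beta}+\frac1{3\alpha\eta^2\Delta}\Big).$$

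Optimise over $\alpha$ and use $\mathcal R\le\bar\Delta+2K(1/2)$. The second inequality of the theorem uses $W\le\sigma^2/\Delta$. ∎

Since

$$R^2\le R^2e^{-1/(2\eta^2R^2)}+\frac1{2\eta^2},\tag{11}$$

Theorem 6 implies (1) with $C_1=20/3$ and $C_2=8$.

For unbounded costs, Moulin et al. [2025] and Shibukawa and Ito [2026] design special algorithms. The latter obtain $O(\theta\log(d)/\Delta)$ when every coordinate has second moment at most $\theta$. Neither their bound nor Theorem 6 implies the other.

## 7 Examples

**Example 1: the coefficient $1/3$ is sharp.** Let every cost vector equal $-\Delta e_1$, so that $R=0$. By (2),

$$v\cdot P_{\mathcal S}(-\eta sv)=\Delta(1-1/d)(1-\eta s\Delta)_+.$$

Hence $\Gamma=(1-1/d)/(3\eta^2\Delta)$. By Theorem 3, the ratio of the two sides of Theorem 2 tends to one as $\Delta\to0$ and $d\to\infty$.

**Example 2: the coefficient $1$ is sharp.** Let $d=2$ and $Y=G(2)-G(1)$. By (2), the second coordinate of $P_{\mathcal S}(\eta(G-sv))$ is the length of the set $\{u\in[0,1]:s\Delta<Y+(1-2u)/\eta\}$. Integrating and using symmetry,

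$$\Gamma=\frac1\Delta\mathbb E\int_0^1\Big(Y+\frac{1-2u}\eta\Big)_+^2du=\frac1\Delta\Big(\frac{\operatorname{Var}Y}2+\frac1{6\eta^2}\Big).$$

The noise $\pm R(e_1-e_2)/\sqrt2$ gives $\Gamma=(R^2+\frac1{6\eta^2})/\Delta$. Noise uniform on the circle of radius $R$ gives $\Gamma=(\frac12R^2+\frac1{6\eta^2})/\Delta$. For spherical noise, Anderson and Leith estimated the coefficient of $R^2$ as $0.4$ from finite runs.

**Example 3: some remainder is necessary.** Let $a=(0,1,\dots,1)$ and $a_i=a\pm\frac12(1+1/\eta)(e_1-e_2)$ with fair signs. If the first $n$ signs are positive, then (2) gives $x_{n+1}(1)=0$. Thus

$$\mathcal R\ge1-1/d+\sum_{n\ge1}2^{-n}=2-1/d.$$

As $\eta\to\infty$ we have $R^2\to1/2$, and (1) tends to $1+C_2/2$. So (1) can hold for all distributions only if $C_2\ge2$. On the other hand, Theorem 2 and (11) show that $C_1=5/6$ and $C_2=1$ are valid to leading order as $\Delta\to0$.

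Two questions remain open. For bounds with no remainder, Example 3 and Theorem 6 place the infimum of the valid $C_2$ between $2$ and $4$, and we do not determine it. We also do not know the best exponent in place of $1/8$.

## Appendix A: Convex Geometry

*Proof of Lemma 1.* Put $w(t)=\eta\sum_{j\in B}(g(j)-t)_+$. For $t\ge0$ we have $\theta_g(u)>t$ exactly when $w(t)>u$. So for $0<m\le1$ and $\theta=\theta_g(m)$,

$$\int_0^m\theta_g(u)\,du=\int_0^\infty\min\{m,w(t)\}\,dt=\theta m+\frac\eta2\sum_{j\in B}(g(j)-\theta)_+^2.\tag{12}$$

For $x(j)\ge0$ we have

$$g(j)x(j)-\frac{x(j)^2}{2\eta}\le\theta x(j)+\frac\eta2(g(j)-\theta)_+^2.$$

Hence the sum in (4) is at most $\int_0^m\theta_g$. This also holds when $m=0$. Since $v\cdot x\ge m\Delta$, we get $H(s,g)\le\int_0^m(U_g(u)-g(1)-s\Delta)\,du$, which implies the first inequality.

For the second, we claim that for all $0<m\le1$,

$$\theta_g(m)^2+\frac2\eta\int_0^m\theta_g(u)\,du\le\sum_{j\in B}g(j)_+^2.\tag{13}$$

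If $\theta=0$, this follows from (12). Otherwise $w(\theta)=m$, and by (12) the left side equals

$$\theta^2+\sum_{j\in B:\,g(j)>\theta}\big(g(j)^2-\theta^2\big).$$

The sum is nonempty because $m>0$, so (13) holds.

Integrating the left side of (13) over $m\in(0,1]$ gives

$$\int_0^1\Big(\theta_g(u)^2+\frac2\eta(1-u)\theta_g(u)\Big)du=\int_0^1U_g(u)^2du-\frac1{3\eta^2}.\qquad∎$$

Smoothing $\Phi$ with ordinary entropy would cost a factor $\log d$. With suitable reference weights, all the noiseless coordinates together count as one.

**Lemma 5.** *Fix $c\in\mathbb R^d$, a set $J$ of coordinates, and $\delta>0$. There is a smooth Lipschitz function $F$ such that*

$$|D^3F(y)[h,h,h]|\le8\|h\|_\infty^3/\delta^2$$

*for all $y,h$, and $0\le F(y)-\Phi(y)\le\delta\log(|J|+1)$ whenever $y$ agrees with $c$ outside $J$.*

*Proof.* Set $\pi(j)=1$ for $j\in J$. On the remaining coordinates, if there are any, set $\pi(j)=\eta(c(j)-\theta')_+$ with $\theta'$ chosen so that these values sum to one.

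Suppose $y$ agrees with $c$ outside $J$. Its threshold in (2) is at least $\theta'$, since otherwise the coordinates outside $J$ would carry mass above one. Thus $P_{\mathcal S}(\eta y)\le\pi$ coordinatewise.

Discard the coordinates with $\pi(j)=0$. Maximising over probability vectors on the others, define

$$F(y)=\max_x\Big\{y\cdot x-\frac{\|x\|^2}{2\eta}+\delta\sum_jx(j)\log\frac{\pi(j)}{x(j)}\Big\}.$$

The last sum is nonnegative when $x\le\pi$. By Jensen's inequality it is always at most $\log\sum_j\pi(j)\le\log(|J|+1)$. This proves the comparison with $\Phi$.

The maximiser is $x=\nabla F(y)$, and its coordinates are positive. By the Lagrange conditions, $x(j)=\varphi_j(y(j)-\theta)$, where $\varphi_j$ is the inverse of $u\mapsto u/\eta+\delta\log(u/\pi(j))$. The normalising number $\theta$ is smooth in $y$ by the implicit function theorem. Differentiating the inverse gives

$$0<\varphi_j'=\frac1{1/\eta+\delta/\varphi_j}\le\frac{\varphi_j}\delta,\qquad0<\varphi_j''=\frac{\delta(\varphi_j')^3}{\varphi_j^2}\le\frac{\varphi_j}{\delta^2}.$$

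Let $f(t)=F(y+th)$ and $z_j=h(j)-d\theta/dt$. Differentiating $\sum_jx(j)=1$ gives $\sum_j\varphi_j'z_j=0$. So $d\theta/dt$ is a weighted average of the $h(j)$, and $|z_j|\le2\|h\|_\infty$. Starting from $f'=h\cdot x$ and using $\sum_j\varphi_j'z_j=0$ at each step,

$$f''=\sum_j\varphi_j'z_j^2,\qquad f'''=\sum_j\varphi_j''z_j^3.$$

Since $\sum_j\varphi_j=1$, the derivative bound follows. ∎

## Appendix B: Probability

We use Rosenthal's inequality in the form given by Pinelis [1994, Theorem 4.1]. For independent centred real variables $X_i$ and $q\ge2$,

$$\Big(\mathbb E\Big|\sum_iX_i\Big|^q\Big)^{1/q}\le C\sqrt q\,\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+Cq\,\Big(\mathbb E\max_i|X_i|^q\Big)^{1/q}.$$

*Proof of Lemma 4.* We may assume $R>0$. Put $q=4p\ge8$ and $r=q/n$. Jensen's inequality gives $\sum_j\sigma_j^p\le R^p$.

*Moments.* Suppose $r\le1$. Apply Rosenthal's inequality to each $\varepsilon_n(j)$ and take the $\ell_q$ norm over $j$ in a set $I$. The maximum terms contribute at most

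$$Cq\,n^{1/q-1/2}R=C\sqrt q\,q^{1/q}r^{1/2-1/q}R\le C\sqrt p\,Rr^{1/4}.$$

Therefore

$$\Big(\mathbb E\max_{j\in I}|\varepsilon_n(j)|^q\Big)^{1/q}\le C\sqrt p\,\Big[\Big(\sum_{j\in I}\sigma_j^q\Big)^{1/q}+Rr^{1/4}\Big].\tag{14}$$

Gaussian moment bounds give (14) for $G$ without the last term. Taking $I$ to be all coordinates proves the first claim when $r\le1$. When $r>1$, use $\|\varepsilon_n\|_\infty\le\sqrt n\,R\le\sqrt q\,R$ instead.

For the second claim it suffices to show, for every $c\in\mathbb R^d$, that

$$|\mathbb E\Phi(c+\varepsilon_n)-\mathbb E\Phi(c+G)|\le C\sqrt p\,Rr^{1/7}.\tag{15}$$

Indeed $\Phi_0$ is the potential of a smaller simplex, so (15) applies to it too. When $r>1$, (15) follows from the moment bound and the Lipschitz property. Assume $r\le1$.

*Removing small variances.* Let $J=\{j:\sigma_j>R\sqrt r\}$. Then $|J|\le r^{-p/2}$ and $(\sum_{j\notin J}\sigma_j^q)^{1/q}\le Rr^{3/8}$. By (14), setting the noise to zero outside $J$ changes each expectation in (15) by at most $C\sqrt p\,Rr^{1/4}$. So we may assume the noise is supported on $J$. Let $F$ be the function from Lemma 5.

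*Lindeberg replacement.* Group the summands of $\varepsilon_{4m}$ in fours. Then both $\varepsilon_m$ and $\varepsilon_{4m}$ are sums of $m$ independent centred vectors. All these vectors have the same covariance and have $\ell_\infty$ norm at most $2R/\sqrt m$. Take independent copies of the two sums and exchange their summands one at a time. In each exchange the Taylor terms of order at most two have equal expectations. Hence

$$|\mathbb EF(c+\varepsilon_m)-\mathbb EF(c+\varepsilon_{4m})|\le\frac{CR^3}{\delta^2\sqrt m}.$$

Sum this over $m=n,4n,16n,\dots$. Since $F$ is Lipschitz and $\mathbb E\|\varepsilon_m\|^2$ is constant, the central limit theorem gives $\mathbb EF(c+\varepsilon_m)\to\mathbb EF(c+G)$. So the left side of (15) is at most

$$\delta\log(|J|+1)+\frac{CR^3}{\delta^2\sqrt n}.$$

For $\delta=Rr^{1/6}/\sqrt p$ this is at most $C\sqrt p\,Rr^{1/6}\log(e/r)\le C\sqrt p\,Rr^{1/7}$. ∎
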